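\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MMSE}{MMSE}

\title{IT inequalities for the quadratic gamma channel:\\ concavity and sharp constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Arras and Swan computed the derivative of the mutual information $I$ of their quadratic gamma channel, of shape $\alpha\ge1/2$, with respect to its quality parameter $r$. We bound the second derivative. For $\alpha\ge1$ and bounded inputs, the Gaussian formula for the derivative of the minimum mean-square error survives as an inequality, provided $r^2$ is taken as the signal-to-noise ratio. Its constant is optimal for each $\alpha\ge1$. For each $\alpha<1$ the inequality fails, and we prove it with a smaller constant. We deduce a counterpart of Costa's entropy power inequality: for $\alpha\ge1$ and any input with finite mutual information, $\exp(2I)$ is concave in $r^2$. The resulting upper and lower bounds on $I$ are attained in the limit $\alpha\to\infty$. In the same limit, the supremum of $r\,dI/dr$ over bounded inputs is $1-(\zeta+o(1))(4/\alpha)^{1/3}$, where $-\zeta$ is the first zero of the Airy function.
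\end{abstract}

\section{Introduction}

Let $X$ be a nonnegative random variable and fix $\alpha\ge1/2$ and $\lambda>0$. The \emph{quadratic gamma channel} of Arras and Swan \cite{AS}, with quality parameter $r\ge0$, is
\begin{equation}\label{channel}
X\mapsto X_r=\gamma(\alpha-1/2,\lambda)+\Big(\sqrt{rX}+\frac{N}{\sqrt{2\lambda}}\Big)^2 .
\end{equation}
Here $N$ is standard Gaussian, $\gamma(a,\lambda)$ has the gamma density $\gamma_{a,\lambda}$ of shape $a$ and rate $\lambda$ (and is zero if $a=0$), and the three variables are independent. The case $\alpha=1$ is the noncoherent Gaussian channel \cite{KS}. More generally, integer $\alpha$ describes energy detection over $\alpha$ complex dimensions.

The main result of \cite{AS} is a formula for the derivative of the mutual information $I(X;X_r)$, modelled on the Gaussian identity of Guo, Shamai and Verd\'u \cite{GSV} (the GSV identity). For $X\sim\gamma_{\alpha,\lambda}$ it leads to
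\begin{equation}\label{ASbound}
r\frac{d}{dr}I(X;X_r)\le\frac{\alpha r}{1+r},\qquad I(X;X_r)\le\alpha\log(1+r).
\end{equation}
First derivative formulas have since been given for general diffusions \cite{WJL}. Large $r$ has also been studied: for instance $I(X;X_r)=\frac12\log r+O(1)$ for exponential input and integer $\alpha$ \cite{Sh}.

Much of the strength of the Gaussian theory, however, lies in the \emph{second} derivative. It shows that mutual information is concave in the signal-to-noise ratio, and it gives Costa's entropy power inequality \cite{Costa} and the single-crossing property \cite{GWSV}. These statements hold for all inputs and compare different noise levels. We know of no counterpart for \eqref{channel}, and there are two obstacles to finding one. Mutual information is not concave in $r$ (Remark \ref{exponent}). Moreover, the quantity to be estimated in the gamma GSV identity depends on both $r$ and the output, so data processing does not make the estimation error monotone.

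In this paper we show how far the Gaussian theory extends. For $\alpha\ge1$ and any input with finite mutual information,
\begin{equation}\label{intro}
\exp\big(2I(X;X_r)\big)\ \text{ is a concave function of } r^2 .
\end{equation}
The power $r^2$ cannot be lowered for any $\alpha$, and the factor $2$ cannot be raised uniformly in $\alpha$. Behind \eqref{intro} is a differential inequality, for bounded inputs, which holds with the Gaussian constant \emph{if and only if} $\alpha\ge1$. The proof has two ingredients. Stein identities first reduce the second derivative to an expression in three independent samples from the posterior law. This expression is Schur's cubic form plus terms involving a ratio of Bessel functions, and we then control those terms through a Riccati equation.

\subsection{Outline of the paper}
Section \ref{sec:gauss} recalls the Gaussian results. Section \ref{sec:stein} contains the Stein identities and the first two derivatives of mutual information, and Section \ref{sec:bessel} the inequalities for Bessel functions. In Section \ref{sec:main} we prove the differential inequality (Theorem \ref{main}) and construct the inputs showing its sharpness (Proposition \ref{sharp}). In Section \ref{sec:mi} we deduce \eqref{intro} and the resulting bounds. For $\alpha\ge1$ these replace the second bound in \eqref{ASbound} by $\frac12\log(1+r^2)$. We end by finding, as $\alpha\to\infty$, the best bound on $r\,dI/dr$ that is valid for all bounded inputs (Theorem \ref{airy}).

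\section{IT inequalities for the Gaussian channel}\label{sec:gauss}

Write $\MMSE(\xi,Y)=E[\Var(\xi\mid Y)]$. Let $X$ have finite variance, and put $I(s)=I(X;\sqrt sX+N)$ and $M(s)=\MMSE(X,\sqrt sX+N)$. By \cite{GSV} and \cite[Proposition 9]{GWSV},
\begin{equation}\label{gauss}
I'(s)=\tfrac12M(s),\qquad M'(s)=-E\big[\Var(X\mid\sqrt sX+N)^2\big].
\end{equation}
Jensen's inequality gives $M'\le-M^2$, which says that $e^{2I(s)}$ is concave. Since $e^{2I(s)}$ is $s$ times the entropy power of $X+N/\sqrt s$, this is equivalent to Costa's theorem that entropy power is concave in the noise variance. See \cite{PP,GWSV} for this approach, which we shall follow in Section \ref{sec:mi}. Two consequences are $I(s)\le\frac12\log(1+s\Var X)$ and $sI'(s)\le1/2$.

\section{IT and Stein identities for the gamma channel}\label{sec:stein}

Set $U=\lambda rX$ and $Y=\lambda X_r$. Given $U=u$, the variable $Y$ has Laplace transform $z\mapsto(1+z)^{-\alpha}e^{-uz/(1+z)}$. It is thus a $\gamma(\alpha+K,1)$ variable with $K$ Poisson of mean $u$, and its density is
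\[
p(y\mid u)=\gamma_{\alpha,1}(y)e^{-u}f(uy),\qquad
f(t)=\sum_{k\ge0}\frac{\Gamma(\alpha)\,t^k}{k!\,\Gamma(\alpha+k)}=\prod_{j\ge1}\Big(1+\frac t{z_j}\Big).
\]
Here the $2\sqrt{z_j}$ are the positive zeros of the Bessel function $J_{\alpha-1}$ \cite[\S15.41]{Watson}. Let $\theta=t\,d/dt$ and define
\begin{equation}\label{defs}
m=\frac{\theta f}{f},\qquad v=\theta m,\qquad q=m-v,\qquad \kappa=\frac qm,\qquad w=m-2q .
\end{equation}
All five functions extend by $0$ at $t=0$. With $x_j=t/(t+z_j)$ we have $\theta x_j=x_j-x_j^2$, so
\begin{equation}\label{sums}
m=\sum_j x_j,\qquad q=\sum_j x_j^2 .
\end{equation}
Hence $m$ and $q$ increase from $0$ to $\infty$, and $0<q,v<m<t/\alpha$ for $t>0$. The equation $tf''+\alpha f'=f$ gives the Riccati equation
\begin{equation}\label{riccati}
t=v+m^2+(\alpha-1)m=m^2+\alpha m-q ,
\end{equation}
and applying $\theta$ to it gives
\begin{equation}\label{thetaq}
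\theta q=(2m+\alpha)v-t=mw-(\alpha-1)q .
\end{equation}

Inside expectations, the functions \eqref{defs} are evaluated at $UY$ and $\theta$ acts as $y\,\partial_y$. A hat denotes conditional expectation given $Y$, and
\[
\delta=m-\hat m,\qquad V=\Var(m\mid Y)=E[m\delta\mid Y].
\]
Bayes' formula gives $\theta\hat m=\hat v+V$. Therefore
\begin{equation}\label{thetadelta}
\theta\delta=\delta-(q-\hat q)-V=\tfrac12(\delta-B),\qquad\text{where } B=2V-w+\hat w .
\end{equation}

We take $X$ bounded until Section \ref{sec:mi}. Since $1\le f(t)\le\cosh(2\sqrt t)$, each integrand in this section and in Section \ref{sec:main} is dominated, locally uniformly in $r$, by a polynomial in $y$ times $y^{\alpha-1}e^{-y/2}$. This justifies differentiation under the integral sign.

\begin{lem}[Stein identities]
Let $\phi(u,y)$ be continuously differentiable in $y>0$, with $|\phi|+|\theta\phi|$ bounded by a polynomial in $y$, uniformly in $u$ in the range of $U$. Then
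\begin{align}
E[\theta\phi+(\alpha+m-Y)\phi]&=0,\label{S0}\\
E[(m-U)\phi]&=E[m\,\theta\phi/Y].\label{S1}
\end{align}
If moreover $|\phi|+|\theta\phi|=O(y^2)$ uniformly as $y\to0$, then
\begin{equation}\label{S2}
E[\phi/Y]=E\big[(\theta\phi+(\alpha-2+m)\phi)/Y^2\big].
\end{equation}
\end{lem}

\begin{proof}
Integrating $\partial_y(y\phi p)=(\theta\phi+(\alpha+m-y)\phi)p$ gives \eqref{S0}. For \eqref{S1}, apply \eqref{S0} to $m\phi/y$ and use \eqref{riccati}. For \eqref{S2}, apply it to $\phi/y^2$.
\end{proof}

\begin{prop}\label{derivs}
Let $X$ be bounded and $r>0$. Put $\sigma=r\frac d{dr}I(X;X_r)$ and $A=2\sigma-r\frac{d\sigma}{dr}$. Then
\begin{align}
\sigma&=E[V/Y],\label{first}\\
A&=E[m\delta B/Y^2]+2E[q\delta/Y].\label{second}
\end{align}
\end{prop}

\begin{rem}
Identity \eqref{first} is not new. It is \cite[Proposition 10]{AS} with the inner conditional expectation made explicit, and it has the form of the general identity in \cite[Theorems 4 and 7]{WJL}.
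\end{rem}

\begin{proof}
Let $\iota=\log(p(y\mid u)/p_Y(y))$, so that $\theta\iota=\delta$. For a fixed value of $X$ we have $r\partial_r\log p=m-u$. Since $E[\partial_r\iota]=0$, identity \eqref{S1} gives
\[
\sigma=E[(m-U)\iota]=E[m\delta/Y]=E[\delta^2/Y].
\]
We differentiate again. The function $\partial_r\hat m$ depends only on $y$ and is thus orthogonal to $\delta$, so
\[
r\frac{d\sigma}{dr}=E[(m-U)\delta^2/Y]+2E[v\delta/Y].
\]
By \eqref{thetadelta}, $\theta(\delta^2/y)=-\delta B/y$. Hence \eqref{S1} turns the first term into $-E[m\delta B/Y^2]$. Subtracting from $2\sigma=2E[m\delta/Y]$ gives \eqref{second}.
\end{proof}

\section{A ratio of Bessel functions}\label{sec:bessel}

In terms of modified Bessel functions, $m(t)=\sqrt t\,\mathsf I_\alpha(2\sqrt t)/\mathsf I_{\alpha-1}(2\sqrt t)$. Bounding this ratio through its Riccati equation is a classical method; see e.g.\ \cite{Segura}. We now regard $q,\kappa,w$ as functions of $m\in(0,\infty)$ and use primes for their derivatives in $m$, so that $\theta=m(1-\kappa)\,d/dm$. Put $\eta=1/(\alpha+1)$.

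\begin{lem}\label{bessel}
Let $\alpha\ge1/2$.
\begin{itemize}
\item[(i)] $0<\kappa<1/2$ and $\kappa'>0$. Moreover $w>\kappa(\alpha-\kappa)>0$ and $m^2\le t$.
\item[(ii)] $\kappa/m=q/m^2$ is nonincreasing, $\kappa\le q'\le2\kappa$, and $\kappa'\le\kappa/m\le\eta$.
\item[(iii)] If $\alpha\ge1$, then $q'\le1-\kappa$.
\item[(iv)] If $\alpha\le1$, then $q''\le2\eta$.
\end{itemize}
\end{lem}

\begin{proof}
From \eqref{thetaq} and $w=m(1-2\kappa)$ we obtain in turn
\begin{align}
(1-\kappa)q'&=w-(\alpha-1)\kappa,\label{o1}\\
\theta\kappa&=w-\kappa(\alpha-\kappa),\label{o2}\\
\theta(\theta\kappa)&=m(1-\kappa)(1-2\kappa)-(2m+\alpha-2\kappa)\theta\kappa.\label{o3}
\end{align}
The power series of $f$ gives $m=t/\alpha+O(t^2)$ and $\kappa=\eta t/\alpha+O(t^2)$. In particular $1-2\kappa$ and $\theta\kappa$ are positive for small $t$.

(i) By \eqref{o2} and $\alpha\ge1/2$, we have $\theta(1-2\kappa)\ge-(2m-\kappa)(1-2\kappa)$. So $1-2\kappa$ stays positive, by Gronwall's lemma. By \eqref{o3}, the same is then true of $\theta\kappa$. The other claims follow from \eqref{o2} and \eqref{riccati}.

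(ii) By \eqref{sums} and the Cauchy--Schwarz inequality,
\[
\theta q=2q-2\sum_j x_j^3\le2q-2q^2/m=2\kappa v .
\]
Thus $q'\le2\kappa$, which means that $q/m^2$ is nonincreasing. Its limit at $0$ is $\eta$. The rest follows from $q'=\kappa+m\kappa'$.

(iii) On the initial interval where $m+2\kappa\le2$, equation \eqref{o1} gives $q'\le2(1-2\kappa)$. Averaging this with $q'\le2\kappa$ proves the claim there. Now set
\[
D=(1-\kappa)(1-\kappa-q')=(1-\kappa)(1-2\kappa)-\theta\kappa .
\]
By \eqref{o3}, $\theta D=-mD+(m+2\kappa+\alpha-3)\theta\kappa$. Beyond the initial interval the last term is nonnegative, so $D$ stays nonnegative.

(iv) Differentiate \eqref{o1}, then use (ii) and $\eta\le2/3$:
\[
(1-\kappa)q''=1-2q'+(1-\alpha+q')\kappa'\le2\eta-(2-\eta)q'\le2\eta(1-\kappa).\qedhere
\]
\end{proof}

The next inequality is the key step. It will be applied to the posterior law.

\begin{prop}\label{schur}
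Let $\alpha\ge1$ and evaluate $m,q,w$ at any bounded nonnegative random variable. Then
\[
2\Var(q)\le E\big[m(m-E[m])^2\big]+2E[w]\Var(m).
\]
\end{prop}

\begin{proof}
Take three independent copies $(m_i,q_i,w_i)$. The right side minus the left side equals $E[T]/3$, where
\[
T=\sum_{\rm cyclic}\Big(m_1(m_1-m_2)(m_1-m_3)+w_3(m_1-m_2)^2-(q_1-q_2)^2\Big).
\]
We show that $T\ge0$ pointwise. By symmetry and continuity we may assume that the values of $m$ are $a>b>c>0$. We use these as subscripts, and write $\kappa=\kappa_b$ and
\[
d_1=a-b,\qquad d_2=b-c,\qquad S_1=\frac{q_a-q_b}{d_1},\qquad S_2=\frac{q_b-q_c}{d_2}.
\]
The cubic part of $T$ is Schur's form, and equals $(a+b-c)d_1^2+cd_1d_2+cd_2^2$. Hence
\begin{equation}\label{T}
\begin{split}
T={}&(a+b-c+w_b+w_c-2S_1^2)\,d_1^2+(c+2w_b-2S_1S_2)\,d_1d_2\\
&+(c+w_a+w_b-2S_2^2)\,d_2^2 .
\end{split}
\end{equation}
Both slopes $S_i$ are positive. Parts (i) and (iii) of Lemma \ref{bessel} give
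\[
w_a,w_b\ge\kappa(1-\kappa),\qquad S_1\le1-\kappa .
\]
Part (ii) gives $q_a\le q_ba^2/b^2$, $q_c\ge q_bc^2/b^2$ and $\kappa/b\le1/2$, so that
\[
S_1\le\kappa(1+a/b)\le\kappa+a/2,\qquad S_2\le\kappa(1+c/b)\le\kappa+c/2 .
\]

We check that the three coefficients in \eqref{T} are nonnegative. For the first, note that $b-c+w_c=w_b+2(q_b-q_c)\ge w_b$ and
\[
2S_1^2\le2(1-\kappa)(\kappa+a/2)\le2w_b+a .
\]
For the second,
\[
2S_1S_2\le2(1-\kappa)(\kappa+c/2)\le2w_b+c .
\]
For the third it suffices to prove $2\kappa^2(1+c/b)^2\le2\kappa(1-\kappa)+c$. By convexity in $c$, we need only consider $c=0$ and $c=b$. The case $c=0$ is $\kappa\le1/2$. The case $c=b$ reads $b\ge\kappa(10\kappa-2)$. It holds because $b=w_b/(1-2\kappa)\ge\kappa(1-\kappa)/(1-2\kappa)$ and
\[
1-\kappa-(10\kappa-2)(1-2\kappa)=20\kappa^2-15\kappa+3>0 .\qedhere
\]
\end{proof}

\section{Concavity and estimation theory}\label{sec:main}

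Put $s=r^2$ and
\[
\xi_r=\frac{m(UY)}{r\sqrt Y}=\sqrt{\frac{\lambda X}{r}}\;\frac{\mathsf I_\alpha}{\mathsf I_{\alpha-1}}\big(2\lambda\sqrt{rXX_r}\big),\qquad \mathcal M(s)=\MMSE(\xi_r,X_r).
\]
Then $\mathcal M=\sigma/s$ by \eqref{first}, that is,
\begin{equation}\label{GSV}
\frac{d}{ds}I(X;X_{\sqrt s})=\frac12\mathcal M(s).
\end{equation}
Since $m(t)/t\to1/\alpha$ as $t\to0$, dominated convergence gives
\begin{equation}\label{M0}
\mathcal M(0+)=\lambda^2\Var(X)/\alpha .
\end{equation}
The counterpart of the second identity in \eqref{gauss} is the following.

\begin{theo}\label{main}
Let $c_\alpha=1$ for $\alpha\ge1$, and $c_\alpha=\alpha^2/(\alpha+1)^2$ for $1/2\le\alpha<1$. For every bounded input and every $s=r^2>0$,
\begin{equation}\label{mainineq}
\mathcal M'(s)\le-c_\alpha E\big[\Var(\xi_r\mid X_r)^2\big].
\end{equation}
\end{theo}

\begin{proof}
Let $Q=E[V^2/Y^2]$. We have $\mathcal M'(s)=-A/(2s^2)$, and the expectation in \eqref{mainineq} is $Q/s^2$. So we must prove $A\ge2c_\alpha Q$. Since $E[m\delta\mid Y]=V$, identity \eqref{second} can be written
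\begin{equation}\label{AQ}
A-2Q=2E[q\delta/Y]-E[m\delta(w-\hat w)/Y^2].
\end{equation}

Suppose first that $\alpha\ge1$. For $\phi=q\delta$, equations \eqref{thetaq} and \eqref{thetadelta} give
\[
\theta\phi+(\alpha-2+m)\phi=m(w+q)\delta-q(q-\hat q)-qV .
\]
Apply \eqref{S2} to the first term of \eqref{AQ} and use $w+2q=m$. We get $A-2Q=E[\Psi/Y^2]$, with
\begin{align*}
\Psi&=E[m^2\delta\mid Y]+(\hat w-2\hat q)V-2\Var(q\mid Y)\\
&=E[m\delta^2\mid Y]+2\hat wV-2\Var(q\mid Y).
\end{align*}
Proposition \ref{schur}, applied conditionally on $Y$, shows that $\Psi\ge0$.

Suppose now that $1/2\le\alpha<1$. Let $\kappa_0$ and $q_0=\hat m\kappa_0$ be the values of $\kappa$ and $q$ at $m=\hat m$. As $\kappa-\kappa_0$ has the sign of $\delta$,
\[
E[q\delta\mid Y]=E[\kappa\delta^2+\hat m(\kappa-\kappa_0)\delta\mid Y]\ge E[\kappa\delta^2\mid Y]\ge0 .
\]
The last term of \eqref{second} is therefore at least $E[\kappa\delta^2/Y]$. For $\phi=\kappa\delta^2$, equations \eqref{thetadelta} and \eqref{o2} give
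\[
\theta\phi+(\alpha-2+m)\phi=(m-\kappa)(1-\kappa)\delta^2-\kappa\delta B .
\]
Hence, by \eqref{S2},
\[
A\ge E\Big[\frac{(m-\kappa)\,\delta\,\big((1-\kappa)\delta+B\big)}{Y^2}\Big].
\]
Here $m-\kappa\ge0$ and
\[
(1-\kappa)\delta+B=\kappa\delta+2\hat m(\kappa-\kappa_0)+2(V-\hat q+q_0).
\]
The first two terms have the sign of $\delta$ and may be dropped. The third is a function of $Y$, and it is at least $2(1-\eta)V$ by Taylor's formula and Lemma \ref{bessel}(iv). Finally $E[(m-\kappa)\delta\mid Y]\ge(1-\eta)V$, because $\kappa'\le\eta$. Thus $A\ge2(1-\eta)^2Q=2c_\alpha Q$.
\end{proof}

Neither the constant $1$ nor the threshold $\alpha=1$ can be improved.

\begin{prop}\label{sharp}
For each $\alpha\in[1/2,1)$, inequality \eqref{mainineq} fails for some binary input if $c_\alpha$ is replaced by $1$. For each $\alpha\ge1$, it fails for some binary input if $c_\alpha$ is replaced by any number larger than $1$.
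\end{prop}

\begin{proof}
Let $U$ take the values $0$ and $u$ with probabilities $\pi_0$ and $\pi_1$. Write $g=\gamma_{\alpha,1}$ and evaluate $m,\kappa,w$ at $uy$. The posterior probability of $u$ is $P=L/(1+L)$, where $L(y)=(\pi_1/\pi_0)e^{-u}f(uy)$. We have $(1-P)p_Y=\pi_0g$ and
\[
V=P(1-P)m^2,\qquad E[q\delta\mid Y]=\kappa V,\qquad E[m\delta(w-\hat w)\mid Y]=(1-P)wV .
\]
By Lemma \ref{bessel}(i), $2\kappa m^2\le uy$. So \eqref{AQ} and the definition of $Q$ give
\begin{align}
\frac{A-2Q}{\pi_0}&\le u\int_0^\infty gP\,dy-\int_0^\infty gP(1-P)\frac{m^2w}{y^2}\,dy,\label{bin}\\
\frac Q{\pi_0}&=\int_0^\infty gP^2(1-P)\frac{m^4}{y^2}\,dy .\label{binQ}
\end{align}

For $\alpha<1$ take $\pi_1/\pi_0=e^u$. The first term in \eqref{bin} is at most $u$. With $t=uy$, the second integral becomes
\[
\frac{u^{2-\alpha}}{\Gamma(\alpha)}\int_0^\infty t^{\alpha-3}e^{-t/u}\frac{f(t)\,m(t)^2w(t)}{(1+f(t))^2}\,dt .
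\]
The integral in $t$ is positive and increases with $u$. Since $2-\alpha>1$, we get $A<2Q$ for large $u$.

For $\alpha\ge1$ let $t_0\to\infty$, and set $y_0=m(t_0)/2$ and $u=t_0/y_0$. Choose $\pi_1/\pi_0$ so that $L(y_0)=1$. By \eqref{riccati}, $u\le4y_0+2\alpha$. The product formula shows that $\log L$ is increasing and concave, and its slope at $y_0$ is $m(t_0)/y_0=2$. So $L(y)\le e^{2(y-y_0)}$. The function $\log g$ is concave too, and its slope at $y_0$ is eventually in $[-1,-1/2]$. It follows that $gP\le g(y_0)e^{-|y-y_0|/2}$, and \eqref{bin} gives $A-2Q\le4\pi_0u\,g(y_0)$.

On $[y_0,y_0+1]$ we have $1\le L\le e^2$, $m\ge2y_0$ and $g\ge g(y_0)/e$. By \eqref{binQ}, $Q$ is at least a positive constant times $\pi_0y_0^2g(y_0)$. Hence $A/(2Q)\le1+O(1/y_0)$.
\end{proof}

\section{Mutual information and entropy power}\label{sec:mi}

We now remove the boundedness assumption. No moment condition is needed.

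\begin{theo}[Gamma Costa inequality]\label{costa}
Let $\alpha\ge1/2$ and $X\ge0$. If $I(X;X_r)$ is finite for some $r>0$, then it is finite for all $r$, and
\[
F(s)=\exp\big(2c_\alpha I(X;X_{\sqrt s})\big)
\]
is nondecreasing and concave on $[0,\infty)$. In particular $I(X;X_r)$ is concave in $r^2$ for all $\alpha\ge1/2$, and \eqref{intro} holds for all $\alpha\ge1$.
\end{theo}

\begin{proof}
Let $X$ be bounded. Then $F$ is continuous at $0$, with $F(0)=1$. By \eqref{GSV}, Theorem \ref{main} and Jensen's inequality,
\[
F'=c_\alpha\mathcal MF\ge0,\qquad F''=c_\alpha(\mathcal M'+c_\alpha\mathcal M^2)F\le0 .
\]
In general, let $X^{(k)}$ have the law of $X$ given $X\le k$, and let $F_k$ be the corresponding function. The chain rule gives $I(X;X_r)\ge P(X\le k)\,I(X^{(k)};X^{(k)}_r)$. Mutual information is also lower semicontinuous under weak convergence of the joint law \cite[Chapter 4]{PW}. Hence $F_k\to F$ pointwise in $[1,\infty]$. Since $F_k(s)\le\max(1,s/s_0)F_k(s_0)$, finiteness at one $s_0>0$ implies finiteness everywhere. Monotonicity and concavity pass to the limit.
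\end{proof}

\begin{rem}
Let $X\in[0,\infty)^n$ have arbitrarily dependent coordinates, sent through $n$ independent copies of \eqref{channel}. Then $\exp(2c_\alpha I(X;X_r)/n)$, if finite, is concave in $r^2$. Indeed, let hats denote conditioning on all the outputs, and argue in each coordinate. For bounded $X$ we get $\sigma=\sum_iE[V_i/Y_i]$. For $j\ne i$ we have $\theta_j\delta_i=-C_{ij}$, where $C_{ij}=E[\delta_i\delta_j\mid Y]$. By \eqref{S1}, the only new terms in $A$ are
\[
-E[(m_j-U_j)\delta_i^2/Y_i]=2E[C_{ij}^2/(Y_iY_j)]\ge0 .
\]
Thus $A\ge2c_\alpha\sum_iE[V_i^2/Y_i^2]\ge2c_\alpha\sigma^2/n$, and we conclude as above.
\end{rem}

\subsection{An upper and a lower bound}

\begin{prop}\label{bounds}
Let $\alpha\ge1$ and $0<r<R$. For every input $X\ge0$,
\begin{equation}\label{twosided}
\frac12\log\Big(1+\frac{r^2}{R^2}\big(e^{2I(X;X_R)}-1\big)\Big)\le I(X;X_r)\le\frac12\log\Big(1+\frac{\lambda^2\Var X}{\alpha}\,r^2\Big).
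\end{equation}
Both bounds are attained in the following limit. Fix $\beta>0$ and let $X$ be gamma distributed with shape $\sqrt\alpha$ and variance $\alpha\beta/\lambda^2$. Then, for every $r>0$,
\begin{equation}\label{limit}
\lim_{\alpha\to\infty}I(X;X_r)=\tfrac12\log(1+\beta r^2).
\end{equation}
\end{prop}

\begin{proof}
The lower bound says that $(F(s)-1)/s$ is nonincreasing. For bounded $X$ the upper bound is $F(s)\le1+F'(0+)s$, by \eqref{M0}. It extends to inputs of finite variance because $\Var X^{(k)}\to\Var X$.

For \eqref{limit}, note that
\begin{equation}\label{expand}
Y-U=\gamma(\alpha-1/2,1)+\sqrt{2U}N+N^2/2 .
\end{equation}
Here $E[U]=r\sqrt\beta\,\alpha^{3/4}$, so the last two terms are $o(\sqrt\alpha)$ in probability. By the central limit theorem,
\[
\Big(\frac{X-E[X]}{\sqrt{\Var X}},\frac{Y-E[Y]}{\sqrt\alpha}\Big)\longrightarrow\big(N_1,\,r\sqrt\beta N_1+N_2\big)
\]
in law, with $N_1,N_2$ independent standard Gaussians. Lower semicontinuity gives one inequality in \eqref{limit}, and \eqref{twosided} gives the other.
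\end{proof}

For $X\sim\gamma_{\alpha,\lambda}$ and $\alpha\ge1$ we obtain
\[
I(X;X_r)\le\tfrac12\log(1+r^2)<\alpha\log(1+r),
\]
which improves the second bound in \eqref{ASbound} at every $r>0$. For a fixed input and large $r$, however, the data processing bound $\frac12\log(1+2\lambda r\Var\sqrt X)$ is better than \eqref{twosided}.

\begin{rem}\label{exponent}
The exponents in \eqref{intro} are optimal. Let $\alpha\ge1/2$ and let $X$ be nonconstant with finite variance. The preceding proof, with $c_\alpha$ in place of $1$, gives $0<I(X;X_r)=O(r^2)$ as $r\to0$. So neither $I(X;X_r)$ nor $e^{2I(X;X_r)}$ is concave in $r^p$ for any $0<p<2$. Also, if $e^{cI(X;X_r)}$ were concave in $r^2$ for all such inputs and all $\alpha\ge1$, then $(1+\beta s)^{c/2}$ would be concave in $s$ by \eqref{limit}. This forces $c\le2$.
\end{rem}

\subsection{The maximal slope for large $\alpha$}

Let $\Sigma(\alpha)$ be the supremum of $r\frac d{dr}I(X;X_r)$ over $r>0$ and bounded inputs. The corresponding constant for the channel $\sqrt rX+N$ is $1/2$. Although \eqref{channel} is a degraded version of a Gaussian channel with signal-to-noise ratio proportional to $r$, its slope can be almost twice as large.

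\begin{theo}\label{airy}
We have $\Sigma(\alpha)\le1$ for $\alpha\ge1$. As $\alpha\to\infty$,
\[
\Sigma(\alpha)=1-(\zeta+o(1))\,(4/\alpha)^{1/3},
\]
where $-\zeta=-2.338\ldots$ is the first zero of the Airy function $\mathrm{Ai}$.
\end{theo}

\begin{rem}
The proof reduces the problem to minimizing Fisher information, through an analogue of Brown's identity \cite{Brown}. We take this strategy from Bickel's work on the bounded normal mean \cite{Bickel}.
\end{rem}

\begin{proof}
For $\alpha\ge1$, concavity gives $\sigma=sF'/F\le1$. Now let $\alpha>1$ and $\phi=\alpha-1-y+m=\theta\log p$. The integration by parts \eqref{S0} is then also valid for $\phi/y$, and gives $E[\phi^2/Y]=-E[\theta\phi/Y]=1-E[v/Y]$. We have $\delta=\phi-\hat\phi$ and $\hat\phi=Y\rho_Y$, where $\rho_Y=p_Y'/p_Y$ is the score of $Y$. Hence \eqref{first} becomes
\begin{equation}\label{brown}
1-\sigma=E[v/Y]+E[Y\rho_Y^2].
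\end{equation}
By \eqref{thetaq} and $\theta q\ge0$, we have $t/(\alpha+2m)\le v\le t/\alpha$. Also $E[m\mid U]=U$ by \eqref{S1}. Jensen's inequality therefore gives
\begin{equation}\label{vbound}
E\Big[\frac U{\alpha+2U}\Big]\le E[v/Y]\le\frac{E[U]}\alpha .
\end{equation}

We use two standard facts. First, if $J(W)=\sup_{h\in C_c^1(\mathbb R)}E[2h'(W)-h(W)^2]$ is finite, then $W$ has a density $\psi^2$ with $\psi\in H^1(\mathbb R)$, and $J(W)=4\int\psi'^2$ \cite[Section 4.4]{Huber}. Second, the Dirichlet ground state of $-4\,d^2/dx^2+x$ on $(0,\infty)$ is $\mathrm{Ai}(4^{-1/3}x-\zeta)$. Thus
\begin{equation}\label{ground}
\inf\int_0^\infty(4\psi'^2+x\psi^2)\,dx=4^{1/3}\zeta ,
\end{equation}
where $\psi$ has unit $L^2$ norm and ranges over either $H_0^1(0,\infty)$ or $C_c^\infty(0,\infty)$.

\emph{Lower bound on $\Sigma$.} Take $U=\alpha^{2/3}W$, where $W$ has density $\psi^2$ with $\psi\in C_c^\infty(0,\infty)$. Let $\tilde p$ be the channel density with shape $\alpha-1$. The Poisson mixture representation gives $\partial_yp=p_{\,}^{\vphantom{'}}\!\cdot(-1)+\tilde p=-\partial_u\tilde p$. Integrate by parts in $u$, and use $\gamma_{a-1,1}(y)=(a-1)\gamma_{a,1}(y)/y$. With $\rho_U$ the score of $U$, this yields
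\[
\rho_Y=E\big[\rho_U\,(\alpha+K-1)/Y\mid Y\big].
\]
Since $E[1/Y\mid K,U]=1/(\alpha+K-1)$, Jensen's inequality gives
\[
E[Y\rho_Y^2]\le E[(\alpha-1+U)\rho_U^2]\le(1+o(1))\,\alpha^{-1/3}\int4\psi'^2 .
\]
By \eqref{brown}, \eqref{vbound} and \eqref{ground}, $\limsup\alpha^{1/3}(1-\Sigma(\alpha))\le4^{1/3}\zeta$.

\emph{Upper bound on $\Sigma$.} Consider a sequence $\alpha\to\infty$ and bounded inputs for which $\alpha^{1/3}(1-\sigma)\to\ell<\infty$. Put $W_\alpha=\alpha^{-2/3}U$. By \eqref{vbound}, for every $b>0$,
\[
\alpha^{1/3}E[v/Y]\ge\frac{E[\min(W_\alpha,b)]}{1+2b\alpha^{-1/3}} .
\]
So $(W_\alpha)$ is tight. Along a subsequence it converges in law to some $W\ge0$, and $\liminf\alpha^{1/3}E[v/Y]\ge E[W]$. By \eqref{expand}, $Z=\alpha^{-2/3}(Y-\alpha)$ also converges in law to $W$.

For $h\in C^1_c(\mathbb R)$, expand $E[Y(\rho_Y+\alpha^{-2/3}h(Z))^2]\ge0$ and integrate by parts:
\[
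\alpha^{1/3}E[Y\rho_Y^2]\ge E\Big[2\alpha^{-1/3}h(Z)+\frac Y\alpha\big(2h'(Z)-h(Z)^2\big)\Big].
\]
As $Y/\alpha=1+\alpha^{-1/3}Z$, the right side tends to $E[2h'(W)-h(W)^2]$. Hence $\ell\ge E[W]+J(W)$. The square root of the density of $W$ thus lies in $H^1(\mathbb R)$ and vanishes on $(-\infty,0]$. By \eqref{ground}, $\ell\ge4^{1/3}\zeta$.
\end{proof}

\begin{rem}
Two questions remain for $1/2\le\alpha<1$.
\begin{itemize}
\item The best constant in \eqref{mainineq} lies in $[\alpha^2/(\alpha+1)^2,1)$. We have not determined it.
\item Proposition \ref{sharp} does not exclude the weaker inequality $\mathcal M'\le-\mathcal M^2$. We do not know whether \eqref{intro} itself holds in this range.
\end{itemize}
\end{rem}

\begin{thebibliography}{99}
\bibitem{AS} B. Arras and Y. Swan. IT formulae for gamma target: mutual information and relative entropy. arXiv:1609.02342, 2016.
\bibitem{Bickel} P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.}, 9:1301--1309, 1981.
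\bibitem{Brown} L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42:855--903, 1971.
\bibitem{Costa} M. Costa. A new entropy power inequality. \emph{IEEE Trans. Inform. Theory}, 31:751--760, 1985.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51:1261--1282, 2005.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai and S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory}, 57:2371--2385, 2011. arXiv:1004.3332.
\bibitem{Huber} P. J. Huber. \emph{Robust Statistics}. Wiley, 1981.
\bibitem{KS} M. Katz and S. Shamai. On the capacity-achieving distribution of the discrete-time noncoherent and partially coherent AWGN channels. \emph{IEEE Trans. Inform. Theory}, 50:2257--2270, 2004.
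\bibitem{PP} M. Payar\'o and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 55:3613--3628, 2009.
\bibitem{PW} Y. Polyanskiy and Y. Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{Segura} J. Segura. Bounds for ratios of modified Bessel functions and associated Tur\'an-type inequalities. \emph{J. Math. Anal. Appl.}, 374:516--528, 2011.
\bibitem{Sh} N. A. Shevchenko, S. A. Derevyanko, J. E. Prilepsky, A. Alvarado, P. Bayvel and S. K. Turitsyn. Capacity lower bounds of the noncentral chi-channel with applications to soliton amplitude modulation. arXiv:1609.02318, 2016.
\bibitem{Watson} G. N. Watson. \emph{A Treatise on the Theory of Bessel Functions}, 2nd edition. Cambridge University Press, 1944.
\bibitem{WJL} A. Wibisono, V. Jog and P.-L. Loh. Information and estimation in Fokker--Planck channels. arXiv:1702.03656, 2017.
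\end{thebibliography}

\end{document}
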